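# THE INEQUALITY OF MEANS SUFFICES TO PROVE THAT SMETS'S AND YAGER'S RULES ARE FEASIBLE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kreinovich, Bernat, Borrett, Mariscal and Villa showed that, under the combination rules of Smets and Yager, random sampling estimates beliefs with any fixed precision $\epsilon$ and reliability $1-p_0$ in linear time, when a call of the inference engine has constant cost. They use $2\epsilon^{-2}\ln(2/p_0)$ trials and quote the error estimate from Hoeffding's theorem.

We give a proof that needs no concentration theorem, no moments and no optimization. The error estimate is one application of the inequality between the arithmetic and geometric means. The proof treats both rules at once and needs half as many trials. It also covers a case of Yager's rule that the original algorithm misses.

**Keywords:** Dempster-Shafer formalism, combination rules, Monte-Carlo methods, linear time, arithmetic and geometric means.

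## 1. FORMULATION OF THE PROBLEM

**The feasibility theorem in brief.** A piece of knowledge in the Dempster-Shafer formalism distributes a unit mass among finitely many statements. Combining $k$ pieces can produce exponentially many statements, so we would like to find the belief in a query without listing them.

Kreinovich et al. (1994), referred to below as *the source*, showed that this is possible for the rules of Smets (1988) and Yager (1987), if we have an inference engine and accept a small error and a small chance of failure. Their main result, Theorem 4, gives a linear-time algorithm for each precision $\epsilon<1/4$ and each failure probability $p_0<1$. The algorithm performs $N=2\epsilon^{-2}\ln(2/p_0)$ random trials and reports the share of successes. Sampling of this kind was also proposed by Pearl (1988) and Wilson (1991).

**Where is the difficulty?** That a trial succeeds with probability equal to the belief is almost a definition. The work lies in showing that so few trials suffice. There are three relevant earlier arguments.

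1. The source quotes Hoeffding (1963). To make its proof self-contained, one must apply Markov's inequality to an exponential moment, estimate this moment, and choose the exponent.

2. Wilson (1991), working with Dempster's rule, bounds the variance of the estimate by $1/(4N)$. Together with Chebyshev's inequality, this gives the shortest earlier route known to us to *some* linear-time algorithm. But it requires $N\ge 1/(4\epsilon^2p_0)$, and so does not justify the source's number of trials. For $\epsilon=0.1$ and $p_0=10^{-6}$, it asks for 25,000,000 trials instead of 2902.

3. The closest to ours is the likelihood-ratio argument (Chen, 2013; Morin, Mulzer and Reddad, 2017; Mulzer, 2018, Section 3.4). It compares a coin of bias $p$ with a coin of bias $p+\epsilon$ and uses the monotonicity of the likelihood ratio to get a bound in terms of relative entropy. A separate estimate of the relative entropy is then needed to obtain a number of trials.

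**Can the logarithmic bound be as easy as the variance bound?** It can. We compare with a coin that is moved only *halfway*, to $p\pm\epsilon/2$. For an inaccurate run, the likelihood ratio is then a product of $N$ numbers whose average is at most $1-\epsilon^2$. Hence the product is at most $(1-\epsilon^2)^N$, and it only remains to sum over the runs. This argument is about as long as the second one, and it replaces all the analytic steps of the first and the third.

**Plan of the paper.** Section 2 contains the definitions, the theorem and the algorithm. Section 3 contains the proof.

## 2. FOR SMETS'S AND YAGER'S RULES, BELIEFS CAN BE ESTIMATED IN LINEAR TIME

We work in the model of the source.

**Inference engine: definition.** We are given *statements*, which can be joined by &, and *queries*. The symbols $t$ and $f$ stand for "true" and "false". An *inference engine* $I$ answers "yes" or "no" to each pair $(S,Q)$ of a statement and a query. We write $S\to Q$ when the answer is "yes".

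Two statements are *equivalent*, $S\leftrightarrow S'$, if each implies the other. Equivalent statements are required to imply the same queries. A statement $S$ is *inconsistent* if $S\to f$. The engine need not coincide with logical consequence.

**Knowledge base and belief: definitions.** A *knowledge base* consists of $k$ *pieces of knowledge*. The $i$-th piece is a finite list of statements $E$ with masses $m_i(E)\ge0$ that add up to 1.

A *choice* takes one statement $E_i$ from each piece. Its *weight* is $m_1(E_1)\cdots m_k(E_k)$, and its *conjunction* is $E_1\&\dots\&E_k$.

- *Smets's rule* (S) gives the weight of each choice to its conjunction.
- *Yager's rule* (Y) does the same when the conjunction is consistent, and otherwise gives the weight to $t$.

In both rules, identical or equivalent statements are merged into one entry $X$, whose mass $m(X)$ is the total weight they receive. The *belief* in a query $Q$ is
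$$bel(Q)=\sum_{X:\ X\to Q}m(X).$$

**Running time: definition.** An algorithm may perform ordinary steps (including additions and comparisons of masses), call $I$, and call a generator of independent uniform numbers in $[0,1]$. Each of these operations has constant cost. We write $n$ for the total length of the knowledge base and the query.

**THEOREM (S, Y).** *Let $0<\epsilon<1$ and $0<p_0<1$, and fix an integer $N\ge\epsilon^{-2}\ln(2/p_0)$. For each of the two rules there is a probabilistic algorithm whose output $U(Q)$ satisfies*
$$P\bigl(|U(Q)-bel(Q)|\ge\epsilon\bigr)\le 2(1-\epsilon^2)^N\le p_0$$
*for every inference engine, knowledge base and query. Its worst-case running time is $O(Nn)$, and so is linear in $n$. It calls the engine $N$ times for Smets's rule and $2N$ times for Yager's.*

*Comment.* This contains Theorem 4 of the source, together with its number of trials. In the numerical example of Section 1, we can take $N=1451$.

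**Description of the algorithm.** Perform the following trial $N$ times, independently.

1) For each piece, generate a uniform number $r$ and take the first statement at which the running total of masses reaches $r$. Let $R$ be the conjunction of the $k$ statements taken.

2) (*For Yager's rule only.*) If $R\to f$, replace $R$ by $t$.

3) Record the answer $I(R,Q)$.

The output $U(Q)$ is the share of "yes" among the $N$ recorded answers.

*Comment.* For Smets's rule this is the algorithm of the source. For Yager's rule, the source counts every inconsistent conjunction as a failure. That agrees with step 2 unless $t\to Q$, in which case it loses the weight transferred to $t$.

For example, in propositional logic, let one piece give mass 1 to $A$ and another give mass 1 to $\neg A$. Then $bel(t)=1$, while the original algorithm returns 0. The algorithm above returns 1.

## 3. PROOF

*Comment.* Reading combined masses as probabilities goes back to Dempster (1967), and Dambreville (2009) uses this reading to sample from general combination rules. The idea of comparing two coins belongs to the likelihood-ratio argument cited in Section 1. Our contribution is the use of the halfway coin with the inequality of means, which we have not seen elsewhere.

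The inequality of means says that *a product of $N$ nonnegative numbers is at most the $N$-th power of their average.*

**One trial.** A trial makes one pass through the input and one (S) or two (Y) calls of $I$. This gives the stated running time.

Step 1 draws each choice with probability equal to its weight. After step 2, $R$ is the statement to which the rule gives this weight. Thus $P(R\leftrightarrow X)=m(X)$ for each entry $X$. Since equivalent statements imply the same queries, the recorded answer is "yes" with probability $p=bel(Q)$.

**$N$ trials.** For a sequence $s$ of $N$ answers, let $P_x(s)$ be its probability when each answer is independently "yes" with probability $x$. The algorithm produces $s$ with probability $P_p(s)$.

Call $s$ *bad* if its share $u$ of "yes" satisfies $|u-p|\ge\epsilon$. For a bad $s$, put $q=p+\epsilon/2$ if $u>p$, and $q=p-\epsilon/2$ if $u<p$. Then $q$ lies strictly between $p$ and $u$, at distance at least $\epsilon/2$ from each. Hence
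$$0<q<1,\qquad (q-p)(u-q)\ge\epsilon^2/4 .$$

The ratio $P_p(s)/P_q(s)$ is a product of $N$ nonnegative factors: $p/q$ for each "yes", and $(1-p)/(1-q)$ for each "no". Their average is
$$u\,\frac pq+(1-u)\,\frac{1-p}{1-q}
=1-(q-p)\left(\frac uq-\frac{1-u}{1-q}\right)
=1-\frac{(q-p)(u-q)}{q(1-q)}\le 1-\epsilon^2,$$
because $q(1-q)\le1/4$. By the inequality of means,
$$P_p(s)\le(1-\epsilon^2)^N\,P_q(s).$$

Sum this over all bad $s$. At most two values of $q$ occur, and for each of them the probabilities $P_q(s)$ add up to at most 1. So the probability of a bad sequence is at most
$$2(1-\epsilon^2)^N\le 2e^{-N\epsilon^2}\le p_0 .$$
Q.E.D.

*Comment.* The formula for the average explains why the second coin is placed halfway. At $q=p$ and at $q=u$ the average equals 1, and the inequality of means gives nothing. The price of this shortcut is a constant: Hoeffding's sharper bound $2e^{-2N\epsilon^2}$ would allow $N$ to be halved once more.
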